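# Active Learning of Related Group Means: The Price of Not Knowing What to Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst collects T samples from G groups to minimize a weighted p-norm of the mean squared errors of the group means. The means may be related in an arbitrary unknown way, so the best data for one group may come from others. We compare the analyst with an oracle that knows the noise levels and all distances between the means, and that chooses the best allocation and pooling weights. Samples are Gaussian, with unknown covariances of comparable trace and effective dimension of order d, and the budget exceeds a mild threshold.

We show that the optimal competitive ratio, in the worst case over the weights of the norm, is Θ(min{G, 1 + G²/d}) for every p, with no logarithmic factor. It tends to 1 if and only if d/G² → ∞. The upper bound holds for all weights and uses G convex programs. The lower bound gives weight zero to about half of the groups. For the unweighted maximum error, the ratio is bounded if and only if d = Ω(G²). For spherical noise, the upper bound also holds against every adaptive policy that is told the distances, whatever its estimators.

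## 1 Introduction

Active multi-group mean estimation asks how to split a sampling budget when one does not know which groups are hard to estimate. Aznag, Cummings and Elmachtoub [3] determined the regret rates for every p-norm of the variance vector. In their model, each group is estimated from its own samples.

In many applications the groups are related. Several regions may answer a long questionnaire almost identically. One task may be a combination of others. An auxiliary source may display strongly a pattern that the groups of interest display weakly. Exploiting such relations can reduce the error by a factor of order G, and it changes the optimal allocation. This is the problem of choosing a data mixture.

The relations must be learned from the budget that they are meant to allocate. We determine when this can be done at negligible cost, and the order of the cost otherwise.

### 1.1 Summary of contributions

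We assume nothing about the means: no bound, rank condition or cluster structure. Table 1 gives the optimal ratio between the analyst's error and the oracle's.

| Setting | Optimal ratio | Theorems |
|---|---|---|
| Worst-case weights, any p | Θ(min{G, 1 + G²/d}) | 1, 3 |
| Any weights, any p, d ≫ G² | at most 1 + o(1) | 1 |
| Equal weights, p = ∞ | bounded if and only if d = Ω(G²) | 1, 3 |
| Equal weights, non-adaptive sampling, any d | at least G^{p/(p+1)}/8 | 4 |

*Table 1: Summary of results, under Assumption 1 and for T ≥ T₀.*

There are two main technical contributions. The first is a sequential planner whose guarantee depends only on row averages of the errors in an estimated Gram matrix. This avoids the logarithm that entrywise confidence bounds would introduce. The second is an information inequality over rigid motions (Theorem 2). For spherical noise and d ≫ G, it shows that neither adaptivity nor nonlinear estimation can improve appreciably on the oracle.

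### 1.2 Related work

**Allocation without pooling.** Antos et al. [1] and Carpentier et al. [2] study the maximum mean squared error of scalar means. The work [3] treats all p-norms, and [4] gives general lower bounds for p = ∞. Their benchmarks do not share samples between groups.

**Pooling without allocation.** Learning how to combine vector means goes back to Efron and Morris [5]. The closest work is by Marienwald, Fermanian and Blanchard [6, 7]. For given sample sizes, they approach oracle combinations of empirical means as the effective dimension grows. We use their observation that distances between high-dimensional means are easier to estimate than the means. Chakraborty and Maity [8] study the cost of adapting to unknown source biases, also for given sample sizes.

**Allocation with transfer.** Chen et al. [9] and Wang et al. [10] actively select source tasks under a shared low-dimensional representation. Sessa et al. [11] adapt to a task-similarity parameter. Rosenman and Hunter [12] design experiments for specific shrinkage estimators. Wu et al. [13] give minimax rates for regression from a given mixture, and [14] chooses mixtures by fitting parametric scaling laws. To our knowledge, the optimal ratio for jointly learning the allocation and the pooling weights of arbitrary means was not known.

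**Tools.** The oracle solves a regularized form of Elfving's design problem [15]. We use a debiased Gram matrix as in [16], doubling of sample counts as in [17], the van Trees method [18, 19], and Ingster's mixture argument [20].

## 2 Model

There are G ≥ 3 groups. We write |·| for the Euclidean norm.

**Assumption 1.** Group g has distribution $\mathcal D_g=\mathcal N(\mu_g,\Sigma_g)$ on $\mathbb R^D$. For a known integer d ≥ 1 and a known b ≥ 1,
$$\Sigma_g\preceq bI,\qquad d\le \tau_g:=\operatorname{tr}\Sigma_g\le bd .$$

The means and covariances are unknown, and D is arbitrary. An instance is *spherical* if D = d and $\Sigma_g=\sigma_g^2I$. It is *standard* if also every $\sigma_g=1$. Throughout, C denotes a constant that depends only on b and may change between occurrences.

A policy π adaptively draws at most T samples and outputs arbitrary estimates $\hat\mu_g$. Fix p ∈ [1, ∞] and a known nonzero vector of priorities $\alpha\in\mathbb R_+^G$. Groups with $\alpha_g>0$ are *targets*, and the others are *auxiliary*. The objective is
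$$R(\pi,\mathcal D):=\big\|(\mathbb E|\hat\mu_g-\mu_g|^2)_g\big\|,\qquad \|z\|:=\|(\alpha_gz_g)_g\|_p .$$
As in [1, 2], the expectation is inside the norm.

**The benchmark.** A *plan* (x, a) consists of a probability vector x on [G] and, for each target g, a vector $a_g\in\mathbb R^G$ whose entries sum to one. Entries of $a_g$ may be negative. The plan draws $Tx_h$ samples from group h and estimates $\mu_g$ by $\sum_ha_{gh}\bar X_h$. With the convention 0/0 = 0, the best plan has value
$$R^*(\mathcal D):=\min_{(x,a)}\Big\|\Big(\big|\textstyle\sum_ha_{gh}\mu_h-\mu_g\big|^2+\sum_h\dfrac{\tau_ha_{gh}^2}{Tx_h}\Big)_g\Big\|. \tag{1}$$
This depends on the means only through their pairwise distances. Forcing $a_g$ to be the coordinate vector $\delta_g$ gives the benchmark of [3].

For any vector a whose entries sum to one, Cauchy–Schwarz gives
$$\sum_h a_h^2/x_h\ \ge\ \|a\|_1^2\ \ge\ 1. \tag{2}$$
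Together with the uniform plan without pooling, this yields
$$\|\mathbf 1\|\,d/T\ \le\ R^*\ \le\ \|\mathbf 1\|\,bGd/T. \tag{3}$$

## 3 The Plan-and-Pool algorithm

Set
$$\gamma:=G^2/d,\qquad \eta:=\min\{1,\gamma^{1/4}\},\qquad \kappa:=\max\{1,\gamma\},\qquad T_0:=12G^2/\eta,$$
$$n:=\lfloor \eta T/(12G)\rfloor,\qquad u:=\kappa d/T,\qquad \lambda_0:=60b\sqrt{dG}.$$
Note that $T_0\le12\max\{G^2,d\}$.

### 3.1 Description

The algorithm keeps one current batch of samples for each group h, with size $n_h$ and mean $Y_h$. Given trace estimates $\hat\tau_h\in[d,bd]$, define
$$\hat\Gamma_{gh}:=\langle Y_g,Y_h\rangle-\mathbb 1(g=h)\,\hat\tau_g/n_g .$$
Let λ be the smallest number at least $\lambda_0$ for which $\hat\Gamma+\lambda\operatorname{diag}(1/n_h)\succeq0$. The estimated bias, variance and error are
$$\hat B_g(a):=\frac1u\Big[(a-\delta_g)^\top\hat\Gamma(a-\delta_g)+\lambda\sum_h\frac{a_h^2}{n_h}\Big],\qquad v(x,a):=\sum_h\frac{\hat\tau_h}{d}\frac{a_h^2}{x_h},$$
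$$f_g(x,a):=\max\{\hat B_g(a),0\}+v(x,a).$$

Let $\mathcal W$ be the compact convex set of pairs (w, w′) such that 0 ≤ w′ ≤ w and ⟨w, z⟩ ≤ ‖z‖ for all z ≥ 0. These vectors vanish on auxiliary groups. The planning problem is the convex program
$$\min_{(x,a)}\big\|(f_g(x,a_g))_g\big\|=\min_{(x,a)}\ \max_{(w,w')\in\mathcal W}\ \sum_g\big[w'_g\hat B_g(a_g)+w_gv(x,a_g)\big], \tag{4}$$
over plans with finite variances. The minimum is attained, by lower semicontinuity and (2). By the minimax theorem [21], (4) has a saddle point. Its value is positive, so w ≠ 0. Ties are broken by a fixed measurable rule.

**Algorithm 1 (Plan-and-Pool).** If d < 2G, draw ⌊T/G⌋ samples per group and return the sample means. Otherwise:

1. Draw n samples per group. Let $\hat\tau_h$ be the trace of the unbiased sample covariance, clipped to [d, bd].
2. For each h, set $c_h=1$ and draw a fresh batch of size n.
3. For rounds t = 1, …, G:
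   - Compute a saddle point $(x^t,a^t;w^t,w'^t)$ of (4), and set $y^t=w^t/\|w^t\|_1$.
   - Add $(x_h^t+y_h^t)/2$ to each $c_h$.
   - Whenever $c_h$ reaches or passes a new power $2^\ell$, replace the batch of group h by a fresh batch of size $2^\ell n$.
4. Let $(\bar x,\bar a)$ be the average of the G plans. Draw $\lfloor(1-\eta/2)T\bar x_h\rfloor+1$ fresh samples from group h, with mean $\bar X_h$. Return $\hat\mu_g=\sum_h\bar a_{gh}\bar X_h$.

A group is thus re-examined when the plan relies on it as a source (through x), or when its error drives the objective (through y).

### 3.2 Guarantees

**Theorem 1.** *Let T ≥ T₀. For every p, every α and every instance satisfying Assumption 1,*
$$R(\text{Plan-and-Pool},\mathcal D)\le\Big(1+C\min\{G,\ \gamma^{1/4}+\gamma\}\Big)R^*(\mathcal D).$$

The benchmark uses a fixed allocation and linear estimators. To remove this restriction, define for a spherical instance
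$$\mathcal M(\mathcal D):=\inf_\pi\sup_\phi R(\pi,\phi\mathcal D),$$
where φ ranges over rigid motions of $\mathbb R^d$, applied to all the means. This is the best guarantee available to any policy that is told the variances and all pairwise distances.

**Theorem 2 (Benchmark analysis).** *For every spherical instance and T > G,*
$$(1-G/d)\,R^*(\mathcal D)\le\mathcal M(\mathcal D)\le(1-G/T)^{-1}R^*(\mathcal D).$$
*Moreover, on spherical instances Theorem 1 holds with $\mathcal M$ in place of $R^*$.*

For the lower bounds, let ρ(π) be the supremum of $R(\pi,\mathcal D)/R^*(\mathcal D)$ over standard instances.

**Theorem 3.** *Let π be any policy, with any budget T.*

*(a) If there are H targets of equal priority, with 2 ≤ H < G, then for every p,*
$$\rho(\pi)\ge1+(H-1)\min\{G-H,d\}/d .$$

*(b) If all priorities equal one and p = ∞, then $\rho(\pi)\ge G/(512\sqrt d)$.*

Taking H = ⌊G/2⌋ + 1 in part (a) gives H − 1 ≥ G/3 and G − H ≥ G/4. Combined with Theorem 1, this proves our main conclusion.

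**Corollary 1.** *Let T ≥ T₀, and let $\rho^*:=\sup_\alpha\inf_\pi\sup_{\mathcal D}R/R^*$, over instances satisfying Assumption 1. For every p,*
$$1+\tfrac1{12}\min\{G,\gamma\}\ \le\ \rho^*\ \le\ 1+C\min\{G,\gamma^{1/4}+\gamma\}.$$
*For fixed b, it follows that $\rho^*=\Theta(\min\{G,1+G^2/d\})$, and that $\rho^*\to1$ if and only if $d/G^2\to\infty$.*

Finally, a high dimension does not remove the need for adaptive sampling.

**Theorem 4.** *Let all priorities equal one. If the sample counts of π do not depend on the observations, then $\rho(\pi)\ge G^{p/(p+1)}/8$ for every d and T. For p = ∞ the exponent is 1.*

## 4 Overview of the proof of Theorem 1

Assume d ≥ 2G and T ≥ T₀. Then n ≥ G and n ≥ ηT/(24G).

Number the batches in the order in which they are drawn. Batch i comes from group h(i), has size $n_{(i)}$, and has mean $\mu_{h(i)}+Z_i/\sqrt{n_{(i)}}$. Given the past, $Z_i\sim\mathcal N(0,\Sigma_{h(i)})$. Let $i_t(h)$ be the batch of group h that is current in round t, and let $n_h^t$ be its size. We write $\operatorname{avg}_t$ for the average over the G rounds.

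The first lemma says that the plans never rely heavily on a small batch for long.

**Lemma 1 (Schedule).** *The algorithm draws at most 2G batches and at most T samples. For every batch i,*
$$\sum_{t:\ i\text{ is current}}\frac{x^t_{h(i)}+y^t_{h(i)}}{n_{(i)}}\le\frac4n. \tag{5}$$
*For every 2G × 2G matrix M, possibly random, and every group g,*
$$\operatorname{avg}_t\sum_h(x_h^t+y_h^t)\frac{M_{i_t(g),i_t(h)}^2}{n_g^tn_h^t}\le\frac{8\|M\|_{\rm op}^2}{Gn^2}. \tag{6}$$

For the analysis, append unused batches from group 1 so that there are exactly 2G. Let Π be the orthogonal projection onto the span of the means, and let $\zeta_i=(I-\Pi)Z_i$. Define
$$W_{ij}:=\langle\zeta_i,\zeta_j\rangle-\mathbb 1(i=j)\hat\tau_{h(i)},\qquad \mathcal A:=\{\|W\|_{\rm op}\le\lambda_0\},$$
$$\omega:=\max\{\lambda_0,\|W\|_{\rm op}\},\qquad \chi:=\max_h|\hat\tau_h-\tau_h| .$$
The noise enters the analysis through
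$$\theta:=\frac{\omega}{\sqrt G\,un}+\frac{\omega\,\mathbb 1(\mathcal A^c)}{un}+\frac{\sum_i|W_{ii}|}{Gun}+\frac{\max_i|\Pi Z_i|}{\sqrt{un}}+\frac\chi d,\qquad \Delta_g:=\sum_{i:\,h(i)=g}\frac{|W_{ii}|}{u\,n_{(i)}},$$
where the sum in $\Delta_g$ omits the appended batches.

**Lemma 2 (Noise).** *For every g, the $L^9$ norms of θ and $\Delta_g$ are at most Cη.*

Let $f_g^t:=f_g(x^t,a_g^t)$ be the estimated errors in round t, and let $V_t:=\|f^t\|$. Put $r:=\kappa R^*/u$, so that r ≥ ‖**1**‖ by (3). The true squared bias, in units of u, is $B_g(a):=|\sum_ha_h\mu_h-\mu_g|^2/u$.

The last two lemmas hold on every sample path.

**Lemma 3 (The estimated value is small).** $\operatorname{avg}_tV_t\le(1+\theta)(1+138\theta)(1+2\theta)^3\,r$.

**Lemma 4 (The estimated errors are reliable).** *For every target g,*
$$B_g(\bar a_g)+v(\bar x,\bar a_g)\le(1+2\theta)^2\big[(1+5\theta)\operatorname{avg}_tf_g^t+\Delta_g+8\theta\big].$$

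The difficulty is that a plan can concentrate on a pair of groups whose inner product is unusually badly estimated. We therefore arrange every off-diagonal error term so that only one of its two indices is chosen by the algorithm. The other index is a fixed target or a source of the optimal plan, and (6) applies. The remaining term, in which the algorithm chooses both indices, has a favorable sign on $\mathcal A$ because of the penalty λ.

## 5 Conclusion

Under Assumption 1, learning the relations among G groups is asymptotically free for all priorities exactly when d ≫ G².

Three questions remain open. When γ → 0, we only place ρ* − 1 between the orders γ and $\gamma^{1/4}$. For particular priorities, such as equal priorities with finite p, a smaller dimension may suffice. Finally, our proofs use Gaussian noise of comparable total variance, and we have not determined the dependence on b.

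## A Proof of Theorem 1

If d < 2G, each mean squared error is at most 2bGd/T. By (3), the ratio is at most 2bG. Since G < 2γ in this case, the theorem follows. For the rest of this section, d ≥ 2G.

### A.1 Proof of Lemma 1

Each round adds 1 to $\sum_hc_h$, so this sum never exceeds 2G. A counter grows by at most 1 per round, so it never skips a power of two.

By concavity, the number of batches is at most $\sum_h(1+\log_2c_h)\le2G$. Their total size is at most $\sum_h2nc_h\le4Gn$. Including steps 1 and 4, the algorithm uses at most
$$5Gn+G+(1-\eta/2)T\le T$$
samples.

A batch of size $2^\ell n$ is current in the rounds that start with $c_h\in[2^\ell,2^{\ell+1})$. Over these rounds, $c_h$ grows by at most $2^\ell+1\le2^{\ell+1}$. This proves (5).

For (6), group the terms by the batch j of group g and the batch i of group h. By (5), the left side is at most
$$\frac1G\sum_{j:\,h(j)=g}\frac1{n_{(j)}}\sum_i\frac4nM_{ji}^2 .$$
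Each row of M has squared length at most $\|M\|_{\rm op}^2$, and $\sum_j1/n_{(j)}\le2/n$. □

### A.2 Proof of Lemma 2

**A moment generating function.** Let ξ ∼ 𝒩(0, S) with S ⪯ βI, and let s be real with 2sβ < 1. Diagonalizing S and using ln z ≤ z − 1 gives, for every vector m,
$$\mathbb E\,e^{s|m+\xi|^2}\le\exp\Big(\frac{s}{1-2s\beta}\big(|m|^2+\operatorname{tr}S\big)\Big). \tag{7}$$

Now let $\xi_1,\dots,\xi_N$ be conditionally 𝒩(0, $S_i$) given the past, where $S_i\preceq bI$ is predictable and $\operatorname{tr}S_i\le A$. Fix a unit vector q and |s| ≤ 1/(4b). Put $s_i=s/(1-2sb\sum_{j>i}q_j^2)$, so that $s_{i-1}=s_i/(1-2s_ibq_i^2)$. By (7),
$$\exp\Big(s_i\big|\textstyle\sum_{j\le i}q_j\xi_j\big|^2-\sum_{j\le i}s_{j-1}q_j^2\operatorname{tr}S_j\Big)$$
is a supermartingale. Since $s_N=s$ and $0\le s_j-s\le4bs^2$, we obtain
$$\mathbb E\exp\Big(s\big[\,|\textstyle\sum_iq_i\xi_i|^2-\sum_iq_i^2\operatorname{tr}S_i\big]\Big)\le e^{4bAs^2}. \tag{8}$$

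**The operator norm.** Let $S_i$ be the conditional covariance of $\zeta_i$, and set
$$W^0_{ij}:=\langle\zeta_i,\zeta_j\rangle-\mathbb 1(i=j)\operatorname{tr}S_i .$$
Since Π has rank at most G, the matrix W − W⁰ is diagonal with entries at most bG + χ in absolute value.

The unit sphere of $\mathbb R^{2G}$ has a 1/4-net of size at most $9^{2G}$, and $\|W^0\|_{\rm op}\le2\max|q^\top W^0q|$ over this net [22, Chapter 4]. Apply (8) with A = bd and $s=\pm\sqrt{G/d}/(4b)$. For $U=\|W^0\|_{\rm op}/(8b\sqrt{dG})$, this gives
$$\mathbb E\,e^{GU}\le2\cdot9^{2G}e^{G/4}\le e^{5G}.$$
Hence $\mathbb P(U>5+z)\le e^{-Gz}$ for z ≥ 0.

**The traces.** Before clipping, $(n-1)\hat\tau_h$ is the squared length of a centered Gaussian vector with covariance at most bI and trace $(n-1)\tau_h$. Clipping only reduces the error. Apply (8) with N = 1 and $s=\pm1/(4b\sqrt{d(n-1)})$. Since n ≥ G,
$$\mathbb P\big(\chi>4b\sqrt d\,z\big)\le3Ge^{-z\sqrt{G-1}} .$$

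If U ≤ 6 and $\chi\le8b\sqrt{dG}$, then $\|W\|_{\rm op}\le57b\sqrt{dG}$. The two tail bounds therefore give
$$\mathbb P(\mathcal A^c)\le4Ge^{-G},\qquad \|\chi\|_{L^{18}}\le C\sqrt d,\qquad \|\omega\|_{L^{18}}\le C\sqrt{dG}.$$
By Hölder's inequality, $\|\omega\mathbb 1(\mathcal A^c)\|_{L^9}\le C\sqrt{dG}\,(4Ge^{-G})^{1/18}\le C\sqrt d$.

**The remaining terms.** By (8) with N = 1, the conditional $L^9$ norm of $W^0_{ii}$ given the past is at most $C\sqrt d$. Thus $\|W_{ii}\|_{L^9}\le C(\sqrt d+G)$.

The same bound holds for the batch of size $2^\ell n$ from group g, counted as zero if it is never drawn. Indeed, the decision to draw this batch precedes its observation. Summing over ℓ gives $\|\Delta_g\|_{L^9}\le C(\sqrt d+G)/(un)$.

By (7), $\mathbb E\,e^{|\Pi Z_i|^2/(4b)}\le e^{G/2}$. A union bound over the 2G batches gives $\|\max_i|\Pi Z_i|\|_{L^9}\le C\sqrt G$.

Finally, un ≥ κηd/(24G). Checking the cases γ ≤ 1 and γ ≥ 1 shows that
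$$\frac{\sqrt d}{un}\le24\eta,\qquad\frac G{un}\le24\eta^2,\qquad\frac1{\sqrt d}\le\eta .$$
Substituting into the definitions of θ and $\Delta_g$ proves the lemma. □

### A.3 Properties of the estimated bias

Fix a round t. Define the G × G matrices
$$E_{gh}:=\frac{W_{i_t(g),i_t(h)}}{u\sqrt{n_g^tn_h^t}},\qquad F:=E+\frac\lambda u\operatorname{diag}(1/n_h^t).$$
Since $(I-\Pi)\mu_h=0$, we have $\hat\Gamma_{gh}=\langle\Pi Y_g,\Pi Y_h\rangle+uE_{gh}$. Consequently $\hat B_g=B_g^t+\psi_g$, where
$$B_g^t(a):=\frac1u\Big|\sum_ha_h\Pi Y_h-\Pi Y_g\Big|^2,\qquad \psi_g(a):=E_{gg}-2(Ea)_g+a^\top Fa .$$
The same decomposition shows that λ ≤ ω. We record three consequences, writing v = v(x, a).

**Comparison with the true bias.** By (2) and the definition of θ,
$$\Big|\sqrt{B_g^t(a)}-\sqrt{B_g(a)}\Big|\le\theta\|a-\delta_g\|_1\le2\theta\sqrt v .$$
Hence, for every plan,
$$(1+2\theta)^{-2}\le\frac{B_g^t(a)+v}{B_g(a)+v}\le(1+2\theta)^2. \tag{9}$$

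**Outside $\mathcal A$.** The entries of E and F are bounded in absolute value by θ and 2θ respectively. By (2),
$$|\psi_g(a)|\le5\theta v. \tag{10}$$

**On $\mathcal A$.** Here λ = λ₀ in every round, and F ⪰ 0. Apply (6) to W and to W + λ₀I, and apply (5) to the diagonal. For every g,
$$\operatorname{avg}_t\sum_h(x_h^t+y_h^t)E_{gh}^2\le8\theta^2,\qquad \operatorname{avg}_t\sum_hx_h^tF_{gh}^2\le32\theta^2,\qquad \operatorname{avg}_t\sum_hy_h^t|E_{hh}|\le4\theta. \tag{11}$$

### A.4 Proof of Lemma 3

Let $(x^*,a^*)$ attain (1). Write $v_g^*=v(x^*,a_g^*)$ and $\bar r=(1+2\theta)^3r$. Since κ ≥ 1 and $\hat\tau_h\le(1+\theta)\tau_h$, inequality (9) gives
$$\big\|(B_g^t(a_g^*)+v_g^*)_g\big\|\le\bar r. \tag{12}$$
Outside $\mathcal A$, the optimality of $(x^t,a^t)$ and (10) give $V_t\le(1+5\theta)\bar r$, which suffices.

Now assume $\mathcal A$. Drop the index t from the saddle point, and write $v_g=v(x,a_g)$. The plan (x, a) minimizes
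$$\sum_g\big[w_g'B_g^t(a_g)+w_gv(x,a_g)\big]+\sum_gw'_g\psi_g(a_g),$$
and the minimum is $V_t$. Move a small step toward $(x^*,a^*)$. Bound the first sum by convexity and differentiate the second. Using (12) and 0 ≤ w′ ≤ w, we obtain
$$V_t\le\bar r+\sum_gw_g'\Big[E_{gg}-2(Ea_g^*)_g+2a_g^\top Fa_g^*-a_g^\top Fa_g\Big]. \tag{13}$$
The last term in the bracket is nonpositive, since F ⪰ 0. To bound the others, define
$$J_t:=\sum_gy_g|E_{gg}|,\qquad P_t^2:=\sum_{g,h}y_gx_h^*E_{gh}^2,\qquad Q_t^2:=\sum_{g,h}x_gx_h^*F_{gh}^2 .$$
By Cauchy–Schwarz,
$$|(Ea_g^*)_g|\le\Big(v_g^*\sum_hx_h^*E_{gh}^2\Big)^{1/2},\qquad |a_g^\top Fa_g^*|\le Q_t\sqrt{v_gv_g^*}.$$
We also have $\|w\|_1\le\|\mathbf 1\|\le\bar r$, $\sum_gw_gv_g^*\le\bar r$, and $\sum_gw_gv_g\le V_t$. The last bound uses $v_g\le f_g^t$. A second application of Cauchy–Schwarz turns (13) into
$$V_t\le\bar r\,(1+J_t+2P_t)+2Q_t\sqrt{V_t\bar r}.$$
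Therefore
$$\frac{V_t}{\bar r}\le\Big(\sqrt{1+J_t+2P_t}+2Q_t\Big)^2\le(1+\theta)\Big(1+J_t+2P_t+\frac{4Q_t^2}\theta\Big),$$
where the first step solves the quadratic inequality and the second is Young's inequality.

The vector $x^*$ does not depend on t. Hence (11) gives $\operatorname{avg}_tJ_t\le4\theta$, $\operatorname{avg}_tP_t^2\le8\theta^2$ and $\operatorname{avg}_tQ_t^2\le32\theta^2$. The last bracket thus has average at most 1 + 4θ + 6θ + 128θ. □

### A.5 Proof of Lemma 4

Write $v_g^t=v(x^t,a_g^t)$, and recall that $v_g^t\le f_g^t$. Outside $\mathcal A$, (10) gives $B_g^t(a_g^t)+v_g^t\le(1+5\theta)f_g^t$. On $\mathcal A$,
$$\begin{aligned}B_g^t(a_g^t)+v_g^t&\le f_g^t-\psi_g(a_g^t)\\&\le f_g^t+|E_{gg}|+2\Big(v_g^t\sum_hx_h^tE_{gh}^2\Big)^{1/2}\\&\le(1+\theta)f_g^t+\Delta_g+\frac1\theta\sum_hx_h^tE_{gh}^2,\end{aligned}$$
where the first step uses the definition of $f_g$, the second uses F ⪰ 0 and Cauchy–Schwarz, and the third is Young's inequality. By (11), the last term has average at most 8θ.

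In both cases, apply (9) in each round and average over t. The lemma follows because $B_g+v$ is jointly convex in the plan. □

### A.6 Putting everything together

The samples in step 4 are fresh. We have $(1-\eta/2)^{-1}\le1+\eta$, $\tau_h\le(1+\theta)\hat\tau_h$ and κ ≥ 1. Conditionally on steps 1–3, the mean squared error of target g is therefore at most
$$u(1+\eta)(1+\theta)\big[B_g(\bar a_g)+v(\bar x,\bar a_g)\big].$$

Apply Lemma 4, take expectations, and then take the norm. For the terms containing $f_g^t$, use Jensen's inequality and Lemma 3. Bound the other terms coordinate by coordinate. This gives
$$R\le u(1+\eta)\Big\{r\,\mathbb E(1+138\theta)^9+\|\mathbf 1\|\max_g\mathbb E\big[(1+2\theta)^3(\Delta_g+8\theta)\big]\Big\}.$$
By Lemma 2, and since η ≤ 1 and ‖**1**‖ ≤ r,
$$R\le(1+C\eta)\,ur=(1+C\eta)\,\kappa R^* .$$
The factor is at most $1+C(\gamma^{1/4}+\gamma)$. Since d ≥ 2G implies $\gamma^{1/4}+\gamma\le G$, Theorem 1 follows. □

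## B Proof of Theorem 2

### B.1 Likelihood under adaptive sampling

Consider a spherical instance with means $\nu_h$. Let $N_h$ be the number of samples drawn from group h, and let $X_h^+$ be their sum. The policy's choices cancel in likelihood ratios. Relative to the instance with zero means, the history therefore has density
$$\exp\sum_h\sigma_h^{-2}\big(\langle\nu_h,X_h^+\rangle-N_h|\nu_h|^2/2\big). \tag{14}$$
In particular, a Gaussian prior yields the same posterior as it would if the counts had been fixed in advance.

### B.2 An information inequality over rigid motions

Assume d > G. Let k ≤ G − 1 be the dimension of the affine hull of the means, and put d′ = d − k. After a rigid motion, all means lie in $L=\operatorname{span}(e_1,\dots,e_k)$.

Draw U uniformly from SO(d) and, independently, c ∼ 𝒩(0, sI). Run any policy on the means $\nu_h=c+U\mu_h$. Let $m_h=\mathbb EN_h$ and $\mathrm{MSE}_g=\mathbb E|\hat\mu_g-\nu_g|^2$, where both expectations include the prior.

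**Lemma 5.** *Let z ∈ L and β ∈ ℝ, and put $\ell_h=\beta+\langle z,\mu_h\rangle$. If $\mathrm{MSE}_g$ is finite, then*
$$\ell_g^2\le\mathrm{MSE}_g\Big(|z|^2+\sum_h\frac{m_h\ell_h^2}{d'\sigma_h^2}+\frac{\beta^2}{d's}\Big).$$

*Proof.* Fix j > k. The vector field $y\mapsto(e_jz^\top-ze_j^\top)y+\beta e_j$ generates a one-parameter group of rigid motions. Composing y ↦ c + Uy on the right with this group preserves the measure dc dU. Let ∂ denote the derivative along this flow. Since $e_j\perp L$,
$$\partial\nu_h=\ell_hUe_j,\qquad\partial c=\beta Ue_j,\qquad\partial(Ue_j)=-Uz .$$

Let q be the product of the prior density and (14). Then
$$\Xi_j:=\partial\ln q=-\frac\beta s\langle c,Ue_j\rangle+\sum_h\frac{\ell_h}{\sigma_h^2}\langle X_h^+-N_h\nu_h,Ue_j\rangle .$$
Given (c, U), the sum is the final value of a centered martingale. Hence
$$\mathbb E\,\Xi_j^2=\beta^2/s+\sum_hm_h\ell_h^2/\sigma_h^2 .$$

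For each fixed history, q is smooth and has Gaussian decay in c. Invariance of the measure thus gives
$$\int\partial\big(\langle\hat\mu_g-\nu_g,Ue_j\rangle\,q\big)\,dc\,dU=0 .$$
Integrate over histories. Every term is integrable by Cauchy–Schwarz, and we obtain
$$\ell_g=\mathbb E\big\langle\hat\mu_g-\nu_g,\ \Xi_jUe_j-Uz\big\rangle .$$

Sum over the d′ values of j. The vectors Uz and $Ue_j$ are mutually orthogonal, so Cauchy–Schwarz gives
$$d'^2\ell_g^2\le\mathrm{MSE}_g\Big(d'^2|z|^2+\sum_j\mathbb E\,\Xi_j^2\Big).$$
Dividing by d′² proves the lemma. □

### B.3 Completing the proof

**Upper bound.** The optimal plan is the same for all rigid motions of the instance. Running it with $\lfloor(T-G)x_h^*\rfloor+1$ samples from group h gives $\mathcal M\le(1-G/T)^{-1}R^*$.

**Lower bound.** The claim is trivial if d ≤ G, so let d > G. Fix ε > 0 and put $m'_h=m_h+\varepsilon$. For a target g, let a minimize
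$$\Big|\sum_ha_h\mu_h-\mu_g\Big|^2+d'\sum_h\frac{\sigma_h^2a_h^2}{m'_h}\qquad\text{subject to}\quad\sum_ha_h=1,$$
and call the minimum $\varphi_g$. Set $z=\mu_g-\sum_ha_h\mu_h\in L$. The Lagrange condition provides a β such that $\ell_h=d'\sigma_h^2a_h/m'_h$ for all h. Since $\ell_g-\sum_ha_h\ell_h=|z|^2$,
$$\ell_g=|z|^2+\sum_h\frac{m'_h\ell_h^2}{d'\sigma_h^2}=\varphi_g .$$
Lemma 5 now gives $\mathrm{MSE}_g\ge\varphi_g-\beta^2/(d's)$.

The multiplier β is a continuous function of m′, which lies in the compact set $[\varepsilon,T+\varepsilon]^G$. It is therefore bounded uniformly in s. Also $\sum_hm'_h\le T+G\varepsilon$, so (1) gives
$$\|\varphi\|\ge\frac{d'}d\cdot\frac T{T+G\varepsilon}\,R^* .$$
By Jensen's inequality, $\sup_\phi R(\pi,\phi\mathcal D)\ge\|(\mathrm{MSE}_g)_g\|$. Letting s → ∞ and then ε → 0 proves $\mathcal M\ge(1-k/d)R^*$.

**The last statement.** If d ≥ 2G, then $R^*\le(1+2G/d)\mathcal M$ and 2G/d ≤ min{1, γ}. Theorem 1 then gives the claim with a larger constant.

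If d < 2G, put a wide Gaussian prior on the translation alone. Since $\sigma_h\ge1$, formula (14) gives $\mathcal M\ge\|\mathbf 1\|d/T$. The first paragraph of Appendix A then applies with $\mathcal M$ in place of $R^*$. □

## C Proofs of the lower bounds

All instances in this section are standard.

### C.1 Proof of Theorem 3(a)

Take groups 1, …, H as the targets, with priority one. Let k = min{G − H, d}, and write $\mathbb R^d=\mathbb R^k\times\mathbb R^{d-k}$. Draw $c\sim\mathcal N(0,sI_{d-k})$ and $z_1,\dots,z_H\sim\mathcal N(0,sI_k)$ independently.

Target g has mean $(z_g,c)$. For a large number K, the first k auxiliary groups have means $(Ke_i,c)$, i ≤ k. Any remaining group has mean (0, c).

By (14) and Jensen's inequality, the Bayes risk of target g is at least
$$\frac{d-k}{T+1/s}+\frac k{\mathbb EN_g+1/s}.$$
The p-norm of H nonnegative numbers is at least $H^{1/p}$ times their average, and $\sum_g\mathbb EN_g\le T$. Hence
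$$\rho(\pi)\,\mathbb ER^*\ \ge\ \mathbb ER\ \ge\ H^{1/p}\Big(\frac{d-k}{T+1/s}+\frac k{T/H+1/s}\Big). \tag{15}$$

Fix a draw and let K → ∞. The vectors $Ke_i-z_1$ eventually form a basis of $\mathbb R^k$, and the coordinates of $z_g-z_1$ in this basis tend to zero. Each target therefore has a pooling vector with zero bias that tends to $\delta_1$. Giving almost the whole budget to group 1 shows that $\limsup R^*\le H^{1/p}d/T$.

By (3) and dominated convergence, $\mathbb ER^*\to H^{1/p}d/T$. Letting K → ∞ and then s → ∞ in (15) gives ρ(π) ≥ (d − k + kH)/d. □

### C.2 Proof of Theorem 3(b)

Let $\mathbb P_0$ be the instance with all means zero, for which $R^*=d/T$. Choose g with $\mathbb E_0N_g\le T/G$, and put n′ = ⌊8T/G⌋. By Markov's inequality, $\mathbb P_0(N_g>n')\le1/8$.

Let $\mathbb P_1$ be the mixture in which $\mu_g$ is uniform on $\{\pm\beta\}^d$, where $\beta^2=G/(32T\sqrt d)$, and all other means are zero. Write $A=d\beta^2$. Each instance in the mixture has $R^*\le2d/T$: give half of the budget to g and pool the other groups.

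For the first n′ samples of group g, the chi-square divergence of $\mathbb P_1$ from $\mathbb P_0$ is
$$\cosh(n'\beta^2)^d-1\le e^{dn'^2\beta^4/2}-1\le e^{1/32}-1 .$$
Their total variation distance is thus less than 1/8.

If $\mathbb P_0(|\hat\mu_g|^2\ge A/4)\ge1/4$, then R ≥ A/16 on the zero instance.

Otherwise, the event $\{N_g\le n',\ |\hat\mu_g|^2<A/4\}$ has $\mathbb P_0$-probability at least 5/8. It depends on group g only through its first n′ samples, so its $\mathbb P_1$-probability is at least 1/2. On this event $|\hat\mu_g-\mu_g|^2\ge A/4$. Some instance in the mixture therefore has R ≥ A/8.

In both cases, $\rho(\pi)\ge AT/(16d)=G/(512\sqrt d)$. □

### C.3 Proof of Theorem 4

Let $k=\lfloor G^{1/(p+1)}\rfloor$, and select the k groups with the smallest expected counts. These counts do not depend on the instance, and their average is at most T/G. Give the selected groups independent 𝒩(0, sI) means, and set the other means to zero. By (14) and Jensen's inequality,
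$$\mathbb ER\ge k^{1/p}\,\frac d{T/G+1/s}.$$

The oracle can split half of the budget among the selected groups and pool the others on the remaining half. Hence, for every draw,
$$R^*\le\frac{2d}T\big(k^{1+1/p}+G^{1/p}\big)\le\frac{4G^{1/p}d}T .$$
Letting s → ∞ and using $k\ge G^{1/(p+1)}/2$, we conclude that
$$\rho(\pi)\ge\frac{k^{1/p}G^{1-1/p}}4\ge\frac{G^{p/(p+1)}}8 .$$
□
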